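\documentclass[preprint,sort,compress]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\begin{frontmatter}

\title{How the delay limits the connectivities that can sustain uniform oscillations in rate networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Delayed inhibition makes a population of neurons oscillate in unison. In rate models, the stability of this oscillation has been analyzed near its onset and for special transfer functions. Here we ask which connectivities allow a linearly stable uniform oscillation when the transfer function may be chosen freely. We consider one population with a symmetric kernel, Fourier coefficients $J_k$ with $J_0<0$, a fixed delay $D$ in units of the time constant, and any $C^1$ transfer function with positive slope. We prove three results. 1 -- Every uniform oscillation, of any amplitude, is unstable if some $J_k\ge(e^{2D}-e^{D})|J_0|$. For small delay this slope is $D+O(D^2)$, and its leading term is optimal. The proof rests on a lower bound for the gain accumulated over one cycle. 2 -- The line $J_1=J_0$, which bounds the stable region near onset, is not a universal bound: some sigmoids give oscillations which become stable on crossing it. 3 -- On an undirected regular graph, the least degree compatible with a stable uniform oscillation is asymptotically $1/D$ as $D\to0$. For large random regular graphs it is asymptotically $4/D^2$.
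\end{abstract}
\end{frontmatter}

\section{Introduction}

A rate equation with one fixed delay is a standard reduced description of fast oscillations in inhibitory networks. Roxin, Brunel and Hansel \cite{rbh} studied it on a ring, with a threshold-linear transfer function and a cosine kernel. Their phase diagram, drawn in the plane of the Fourier coefficients $(J_0,J_1)$, contains a region where the whole network oscillates in unison. This is the oscillatory uniform (OU) state.

Roxin and Montbri\'o \cite{rm} allowed an arbitrary smooth transfer function $\Phi$ and an arbitrary symmetric kernel, and located two boundaries of the OU region by weakly nonlinear analysis. On one side the oscillation gives way to oscillating bumps. For small delay this boundary has a slope proportional to $D$, with a coefficient that depends on three derivatives of $\Phi$. On the other side it gives way to waves. This happens on the diagonal $J_1=J_0$ for every $\Phi$, and their simulations suggested that the diagonal is the exact boundary at finite amplitude too.

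The closest rigorous work far from onset is that of Lipshutz and Lipshutz \cite{ll}, who treat general coupling matrices in the limit where a bounded feedback function becomes a step. In the present notation, they show that the leading Floquet multiplier of the mode with $\lambda=J_k/J_0$ tends to
\begin{equation}
\frac{(\lambda-\varrho_1)(\lambda-\varrho_2)}{(1-\varrho_1)(1-\varrho_2)},
\qquad \varrho_1,\varrho_2>0,\quad \varrho_1+\varrho_2=e^{-D}.
\label{eq:ll}
\end{equation}
This exceeds one when $J_k<J_0$ or $J_k>(1-e^{-D})|J_0|$. Earlier, Chen, Huang and Wu \cite{chw} proved instability of the synchronous oscillation on rings of even size or large odd size. For a given smooth $\Phi$ the multipliers can be computed numerically, see e.g. \cite{cm}.

Since the transfer function of a neuronal population is poorly known, one would like conclusions which do not depend on it. Three questions arise:
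\begin{itemize}
\item Is the boundary on the side of the bumps close to the $J_0$ axis for every transfer function, or can a suitable nonlinearity move it far away?
\item Is the diagonal a limit for every transfer function and every amplitude?
\item Which networks are unable to oscillate stably in unison, whatever the transfer function and the input?
\end{itemize}
We show that the first boundary has a universal limit and the second has none. Specifically, no $\Phi$ with positive slope gives a stable OU state if some $J_k\ge(e^{2D}-e^D)|J_0|$. The step function is therefore optimal among all these transfer functions, to leading order in $D$. The main tool is an inequality for periodic solutions of $\dot x=-x+F(x(t-D))$ with $F'<0$, which bounds the period from above by the integral of $|F'(x)|$ over one cycle. The familiar estimates go the other way, bounding the period from below in terms of a Lipschitz constant \cite{yorke,bravyi}. We are not aware of an earlier version of our inequality.

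Section \ref{sec:origin} explains the mechanism informally. Section \ref{sec:model} sets up the model and states the gain inequality. Section \ref{sec:bound} treats the two boundaries, and Section \ref{sec:ex} applies the results to local kernels and sparse networks. The longer proofs are in the two appendices.

\section{The origin of the limit on the connectivity}
\label{sec:origin}

This section is heuristic and is not used in the proofs.

Let $g(t)$ be the loop gain, that is, $|J_0|$ times the slope of $\Phi$ along the oscillation. A spatial mode with $J_k>0$ excites itself. If the oscillation is fast and $J_k/|J_0|$ is small, the mode responds to the time average $\langle g\rangle$, and its growth rate is close to
\[
-1+\langle g\rangle J_k/|J_0| .
\]
An oscillation which tolerates a large $J_k$ must therefore have a small mean gain.

At the Hopf bifurcation $g\approx\pi/(2D)$. At finite amplitude the input can spend most of the cycle where $\Phi$ is almost flat, and one might hope to reduce $\langle g\rangle$ at will. Consider, however, a symmetric step. Each of the two threshold crossings contributes $2$ to $\int g\,dt$, and the period is about $4D$, so $\langle g\rangle\approx1/D$. The period can be lengthened by making the activity approach the threshold slowly. But a crossing contributes the height of the step divided by the speed, so the extra time is paid for with extra gain. We will prove that no shape of $\Phi$ escapes this trade-off.

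\section{The rate model and its uniform oscillations}
\label{sec:model}

We study the equation of \cite{rm},
\begin{equation}
\partial_t r(\vartheta,t)=-r(\vartheta,t)+\Phi\bigg[\frac1{2\pi}\int_{-\pi}^{\pi}
J(\vartheta-\vartheta')\,r(\vartheta',t-D)\,d\vartheta'+I\bigg].
\label{eq:rate}
\end{equation}
Here $D>0$, the input $I$ is constant, and $J$ is even, $2\pi$-periodic and integrable, with $J_k=\frac1{2\pi}\int_{-\pi}^{\pi}J(\vartheta)\cos k\vartheta\,d\vartheta$. We always assume $J_0<0$.

We call $\Phi$ \emph{admissible} if it is $C^1$ and $\Phi'>0$. A \emph{sigmoid} is a smooth, positive, bounded admissible function whose derivative increases to a single maximum and then decreases. Throughout,
\begin{equation}
E=e^D,\qquad \delta=E-1,\qquad K=E\delta=e^{2D}-e^D .
\end{equation}

\subsection{Linear stability of the OU state}

An OU state is any nonconstant periodic solution of
\[
\dot R(t)=-R(t)+\Phi\big[J_0R(t-D)+I\big].
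\]
We denote its minimal period by $T$ and its gain by $g(t)=|J_0|\,\Phi'[J_0R(t)+I]$. As in \cite{pc,ll}, the linearization splits into scalar equations. A perturbation $u(t)e^{ik\vartheta}$ obeys
\begin{equation}
\dot u(t)=-u(t)-\lambda\,g(t-D)\,u(t-D),\qquad \lambda=\lambda_k=J_k/J_0 .
\label{eq:mode}
\end{equation}
Equivalently, $w=e^tu$ obeys
\begin{equation}
\dot w(t)=-\lambda E\,g(t-D)\,w(t-D).
\label{eq:w}
\end{equation}

The OU state is \emph{stable to $\lambda$} if all Floquet multipliers of Eq.~(\ref{eq:mode}) lie in the open unit disc, and \emph{unstable to $\lambda$} if one has modulus greater than one. For $\lambda=1$ the solution $u=\dot R$ gives a multiplier equal to one. The state is \emph{stable to uniform perturbations} if this multiplier is algebraically simple and all others lie in the open unit disc. It is \emph{stable} if, in addition, it is stable to $\lambda_k$ for every $k\ge1$. Stability always has this linear meaning below. Note that every OU state is stable to $\lambda=0$.

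\subsection{The gain over one cycle}

\begin{theorem}\label{th:gain}
For every $D>0$ and every admissible $\Phi$, every OU state satisfies
\begin{equation}
e^T-1<e^{2D}(e^D-1)\int_0^T g(t)\,dt .
\label{eq:gain}
\end{equation}
The constant $e^{2D}(e^D-1)$ cannot be replaced by any number smaller than $e^D(e^D-1)$.
\end{theorem}

The inequality is proved in \ref{app:gain}, and the last statement in \ref{app:ex}. Since $e^T-1>T$, the mean gain always exceeds $1/(EK)=(1+O(D))/D$.

\section{Boundaries of the oscillatory uniform state}
\label{sec:bound}

\subsection{Instability to bumps}

To turn Theorem \ref{th:gain} into an instability we need a rigorous substitute for the averaging in Section \ref{sec:origin}.

\begin{lemma}\label{lem:pos}
Let $q\ge0$ be continuous and $L$-periodic, with $L\ge2D$. Then $\dot w(t)=q(t)w(t-D)$ has a positive solution with $w(t+L)=m\,w(t)$ and $m\ge1+\int_0^Lq\,dt$.
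\end{lemma}

\begin{proof}
The time-$L$ map on $C[-D,0]$ is compact and positive. It maps the constant $1$ to a function which is at least $1$, so its spectral radius $m$ is at least $1$. By the Krein--Rutman theorem, $m$ has a nonnegative eigenfunction. This extends to a solution on the whole line with $w(t+L)=mw(t)$. The solution is nondecreasing and nontrivial, hence positive.

Normalize $w(0)=1$ and put $c=w(L/2)$. For $0\le t\le L/2$ let $a(t)=w(t)$ and $b(t)=w(t+L/2)$, so that $1\le a\le c\le b\le m$. Since $D\le L/2$,
\[
\int_0^Lq\,dt\le\int_0^L\frac{\dot w(t)}{w(t-L/2)}\,dt
=\int_0^{L/2}\Big(\frac{m\dot a}{b}+\frac{\dot b}{a}\Big)dt .
\]
The bounds on $a$ and $b$ give $cm/b\le c+m-b$ and $c/a\le1+c-a$. Using $\int_0^{L/2}(b\dot a+a\dot b)\,dt=cm-c$, we find
\[
c\int_0^Lq\,dt\le(c+m)(c-1)+(1+c)(m-c)-(cm-c)=c(m-1).\qedhere
\]
\end{proof}

\begin{theorem}\label{th:main}
For every $D>0$ and every admissible $\Phi$, every OU state is unstable to all $\lambda\le-K$. Thus Eq.~(\ref{eq:rate}) has no stable OU state if
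\[
J_k\ge(e^{2D}-e^D)\,|J_0|\quad\text{for some }k .
\]
\end{theorem}

\begin{proof}
In \ref{app:gain} we show that there is a multiple $L\ge2D$ of $T$ for which
\begin{equation}
e^L-1<EK\int_0^Lg\,dt .
\label{eq:gainL}
\end{equation}
Apply Lemma \ref{lem:pos} to Eq.~(\ref{eq:w}). If $\lambda\le-K$, then $m\ge1+EK\int_0^Lg\,dt>e^L$. The solution $u=e^{-t}w$ therefore grows by the factor $me^{-L}>1$ in each time $L$.
\end{proof}

The next result shows that the slope $K$ is correct to leading order. Apart from the endpoint $\lambda=-(1-e^{-D})$ it is essentially due to \cite{ll}, see Eq.~(\ref{eq:ll}). We give a short direct proof in \ref{app:ex}.

\begin{theorem}\label{th:sharp}
For every $D>0$, $J_0<0$ and $I$ there is a sigmoid with an OU state which is stable to uniform perturbations and to every $\lambda\in[-(1-e^{-D}),1)$.
\end{theorem}

\subsection{Instability to waves}

When $J_1=J_0$ the first mode obeys the same equation as the uniform mode, so it has a multiplier equal to one. In this sense the diagonal is exact. The direction in which that multiplier crosses one, however, depends on the transfer function.

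\begin{theorem}\label{th:rev}
For every $D>0$, $J_0<0$, $I$ and $\Lambda>1$ there is a sigmoid with an OU state which is stable to uniform perturbations, stable to every $\lambda\in(1,\Lambda]$, and unstable to every $\lambda<1$ sufficiently close to $1$.
\end{theorem}

The proof is in \ref{app:ex}. The sigmoid consists of a steep step and a shallow linear tail, and the oscillation spends most of its period relaxing along the tail. During this phase a mode with $\lambda>1$ decays faster than the uniform mode. If the phase is long enough, this outweighs the amplification at the step.

\subsection{Summary}

Let $\kappa(D)$ be the supremum of the numbers $a>0$ for which some admissible $\Phi$ has an OU state that is stable both to uniform perturbations and to $\lambda=-a$. It does not depend on $J_0$ or $I$, since these can be absorbed into $\Phi$.

\begin{corollary}\label{cor:cos}
Let $J(\vartheta)=J_0+2J_1\cos\vartheta$ with $J_0<0$. Some admissible $\Phi$ gives a stable OU state if and only if
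\[
J_1<\kappa(D)\,|J_0|\quad\text{and}\quad J_1\ne J_0 .
\]
Moreover,
\begin{equation}
1-e^{-D}<\kappa(D)\le e^{2D}(1-e^{-D}),
\label{eq:kappa}
\end{equation}
so that $\kappa(D)=D+O(D^2)$ as $D\to0$.
\end{corollary}

\begin{proof}
If $0\le a'\le a$, a solution of Eq.~(\ref{eq:w}) with $\lambda=-a'$ is bounded in modulus by a positive solution with $\lambda=-a$. Stability to $-a$ thus implies stability to $-a'$. Stability is also an open condition in $\lambda$. Hence the numbers $a$ in the definition of $\kappa$ form the interval $(0,\kappa(D))$, which settles the case $J_1>0$. Theorems \ref{th:main} and \ref{th:sharp} give Eq.~(\ref{eq:kappa}). Theorem \ref{th:sharp} covers $J_0<J_1\le0$, and Theorem \ref{th:rev} covers $J_1<J_0$. For $J_1=J_0$ the first mode has a multiplier equal to one.
\end{proof}

This describes the union of the OU regions of all phase diagrams with a given delay. For the value $D=0.1$ used in \cite{rm} we obtain $0.095<\kappa<0.117$.

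\section{Purely inhibitory networks}
\label{sec:ex}

\subsection{Local connectivity kernels}

If $J\le0$ everywhere, then $\lambda_k<1$ for all $k\ge1$. By Theorems \ref{th:main} and \ref{th:sharp}, a stable OU state is possible if $\inf_k\lambda_k\ge-(1-e^{-D})$ and impossible if $\inf_k\lambda_k\le-K$.

A periodized Gaussian kernel has $\lambda_k=e^{-k^2\sigma^2/2}>0$, so a suitable sigmoid gives a stable OU state for every width and delay. Suppose instead that inhibition is constant up to a distance $a\le\pi/2$ and zero beyond it. Then $\lambda_k=\sin(ka)/(ka)$. Some multiple $ka$ lies in $[5\pi/4,7\pi/4]$, and for this mode $\lambda_k\le-2\sqrt2/(7\pi)<-0.128$. For $D\le0.1$ such a kernel has no stable OU state, whatever its strength, the input and the admissible transfer function.

\subsection{Sparse networks}

Let $A$ be the adjacency matrix of a finite, connected, undirected $M$-regular graph without loops or multiple edges, and consider
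\[
\dot r_i(t)=-r_i(t)+\Phi\Big[\frac{J_0}{M}\sum_jA_{ij}\,r_j(t-D)+I\Big],\qquad J_0<0 .
\]
Diagonalizing $A$ leads again to Eq.~(\ref{eq:mode}), with $\lambda$ running over the eigenvalues of $A/M$. The eigenvalue $1$ is simple and all others are smaller. We say that the graph \emph{supports} uniform oscillations if some admissible $\Phi$ gives a stable OU state.

\begin{corollary}\label{cor:graph}
(i) If an $M$-regular graph supports uniform oscillations, then $M>1/K$. The complete graph of degree $M$ supports them if $M\ge1/(1-e^{-D})$.

(ii) If a triangle-free $M$-regular graph supports them, then $M>1/K^2$.

(iii) Fix $M\ge3$ and choose an $M$-regular graph on $N$ vertices uniformly at random. With probability tending to one as $N\to\infty$, it supports uniform oscillations if $2\sqrt{M-1}/M<1-e^{-D}$, and does not if $2\sqrt{M-1}/M>K$.
\end{corollary}

\begin{proof}
By interlacing with one edge, the least eigenvalue of $A$ is at most $-1$. In a triangle-free graph a vertex and its neighbors induce a star, so it is at most $-\sqrt M$. For the random graph, the empirical spectrum converges to a law with support $[-2\sqrt{M-1},2\sqrt{M-1}]$ \cite{mckay}. All eigenvalues but the first lie in any fixed neighborhood of this interval with probability tending to one \cite{friedman}. The graph is thus connected with probability tending to one, and its least eigenvalue tends to $-2\sqrt{M-1}$ in probability. Now apply Theorems \ref{th:main} and \ref{th:sharp}.
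\end{proof}

The least possible degree is therefore $(1+O(D))/D$, while random wiring requires $(4+O(D))/D^2$. For $D=0.1$ the least degree is $9$, $10$ or $11$. At the same delay, large random graphs fail for $3\le M\le295$ and succeed for $M\ge441$.

\section{Conclusions}

A delay-driven oscillation needs a mean gain of at least about $1/D$, and the same gain acts on every spatial mode. This confines the stable OU state to connectivities whose positive Fourier coefficients are below about $D|J_0|$, for every admissible transfer function and every amplitude. The diagonal, which near onset is the boundary that does not depend on $\Phi$, imposes no such limit.

A minimal number of inputs for synchrony is well known in spiking networks \cite{wb,gh}. Those studies concern the onset of partial synchrony under random wiring. Corollary \ref{cor:graph} concerns exact synchrony in a rate model where all units have the same number of inputs. It does not exclude nonuniform rhythms such as oscillating bumps.

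We have not determined $\kappa(D)$ exactly: the two bounds in Eq.~(\ref{eq:kappa}) differ by the factor $e^{2D}$. The strict lower bound shows that the step function, although optimal as $D\to0$, is not optimal at any fixed delay. Directed connectivity and separate excitatory and inhibitory dynamics are not covered here.

\appendix

\section{Proof of the gain inequality}
\label{app:gain}

\subsection{Normalization and shape of the oscillation}

Apply to $R$ the increasing affine map which takes the range of $\Phi[J_0R(t)+I]$ onto $[0,1]$. The result $x(t)$ satisfies
\begin{equation}
\dot x(t)=-x(t)+y(t-D),\qquad y=F(x),\qquad g=-F'(x)>0,
\label{eq:x}
\end{equation}
with $\min y=0$ and $\max y=1$. Since $x$ is an exponentially weighted average of past values of $y$, its extreme values obey $0<x_-<x_+<1$. We have $F(x_-)=1$ and $F(x_+)=0$, and $F$ has a unique fixed point $x_*\in(x_-,x_+)$.

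We use the following result of Mallet-Paret and Sell \cite[Theorem 7.1]{mps}. If $F$ is $C^1$ and $F'$ never vanishes, the derivative of a nonconstant periodic solution of Eq.~(\ref{eq:x}) has exactly two zeros per minimal period, at the maximum and at the minimum. We may thus write $T=T_1+T_2$, with $x(0)=x_+$, $\dot x<0$ on $(0,T_1)$ and $\dot x>0$ on $(-T_2,0)$.

Define the probability measure $d\nu=-F'(\xi)\,d\xi$ on $[x_-,x_+]$, and
\[
G_1=\int_0^{T_1}\!g\,dt,\quad G_2=\int_{-T_2}^0\!g\,dt,\quad
Q_1=\int\frac{d\nu}{\xi},\quad Q_2=\int\frac{d\nu}{1-\xi}.
\]
On $[0,T_1]$ the speed is $v(t)=-\dot x(t)=x(t)-y(t-D)\le x(t)$. Writing $dy(t)=\dot y(t)\,dt$, we have
\begin{equation}
G_1=\int_0^{T_1}\frac{dy}{v}\ \ge\ \int_0^{T_1}\frac{dy}{x}=Q_1 .
\label{eq:GQ}
\end{equation}
Likewise $G_2\ge Q_2$, and hence $G_1+G_2\ge\int d\nu/[\xi(1-\xi)]\ge4$.

At the maximum, $0\ge\ddot x(0)=-g(-D)\dot x(-D)$, so $\dot x(-D)\ge0$. This forces $D\le T_2$ or $D\ge T$. At the minimum we find in the same way that $D\le T_1$ or $D\ge T$.

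If $T\le D$, take a multiple $L$ of $T$ in $[2D,3D)$. Then
\[
e^T-1\le e^L-1<E^3-1<4E^2\delta\le EK(G_1+G_2),
\]
which proves Eqs.~(\ref{eq:gain}) and (\ref{eq:gainL}). \emph{From now on we assume $T_1,T_2\ge D$.} It then suffices to prove Eq.~(\ref{eq:gain}) and take $L=T$.

We also need bounds on the range of $x$. At the minimum, $F(x(T_1-D))=x_-<x_*$, so $x(T_1-D)>x_*$. Since $e^tx$ is nondecreasing, $x_-\ge x_*/E$. Arguing similarly at the maximum, we have
\begin{equation}
x_-\ge\frac{x_*}{E},\quad 1-x_+\ge\frac{1-x_*}{E},\quad
\nu[x_-,x_*]=1-x_*,\quad \nu[x_*,x_+]=x_* .
\label{eq:range}
\end{equation}

\subsection{The two half-cycles}

Let $V=e^t\dot x$, so that $\dot V(t)=e^t\dot y(t-D)$. Then $V$ increases on $[D-T,D-T_2]$, decreases on $[D-T_2,D]$ and increases on $[D,D+T_1]$. Put
\[
C_0=V(D-T_2),\quad C_1=-V(D)=Ex(D),\quad
\beta_1=\frac{e^TC_0}{C_1},\quad \beta_2=\frac{C_1}{C_0}.
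\]
These numbers are positive and $\beta_1\beta_2=e^T$. We will compare $\beta_i$ with
\[
\gamma_i=EQ_i-1>0 .
\]

Since $V\le C_0$ on $[-D,0]$,
\begin{equation}
x_+-x(\tau-D)\le C_0\,(e^{D-\tau}-1),\qquad 0\le\tau\le D .
\label{eq:U}
\end{equation}
Let $\hat x(t)=C_1e^{-t}$. Since $-V\le C_1$ on $[0,T_1]$, we have $v\le\hat x$ there. Integrating $\dot V$ over $[D,D+T_1]$ and using $V(D+T_1)=e^TC_0$ gives $\beta_1+1=E\int_0^{T_1}dy/\hat x$. Therefore
\begin{equation}
\beta_1-\gamma_1=E\int_0^{T_1}\frac{x-\hat x}{x\,\hat x}\,dy .
\label{eq:bg}
\end{equation}

Finally, let $\rho=(1-x_+)/x_-$. The reflection $x(t)\mapsto1-x(t+T_1)$, $y(t)\mapsto1-y(t+T_1)$ preserves the setting. It exchanges the indices of $T_i$, $G_i$, $Q_i$, $\beta_i$ and $\gamma_i$, and replaces $\rho$ by $1/\rho$.

\subsection{The cost of a long half-cycle}

The following lemma expresses the trade-off described in Section \ref{sec:origin}.

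\begin{lemma}\label{lem:key}
Let $0<\beta\le\beta_2$, and suppose that $\rho\le1$ or $\beta\le\delta+E^2/\rho$. Then
\[
\beta(\beta_1-\gamma_1)\le EK(G_1-Q_1).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to pairs of times.} Consider pairs $0\le t\le s\le T_1-D$, and write
\[
b=s+D,\qquad z=\beta(1-e^{t-s})/K .
\]
By Eq.~(\ref{eq:x}), $x(\tau)-\hat x(\tau)=\int_D^\tau e^{\tau'-\tau}y(\tau'-D)\,d\tau'$, which is nonpositive for $\tau\le D$. For $\tau=b$ we integrate by parts, using $y(0)=0$, and obtain
\[
x(b)-\hat x(b)=\int_0^s(1-e^{t-s})\,dy(t).
\]
Also $x(b)-v(b)=y(s)=\int_0^sdy(t)$. Eqs.~(\ref{eq:bg}) and (\ref{eq:GQ}) now give
\begin{align*}
\frac{\beta(\beta_1-\gamma_1)}{EK}&\le\iint\frac{z}{\hat x(b)}\,\frac{dy(t)\,dy(b)}{x(b)},\\
G_1-Q_1&=\iint\frac1{v(b)}\,\frac{dy(t)\,dy(b)}{x(b)}
+\int_0^D\Big(\frac1{v(t)}-\frac1{x(t)}\Big)dy(t).
\end{align*}
We discard the null set where $t=0$ or $b=T_1$, and call a pair \emph{bad} if $z/\hat x(b)>1/v(b)$. We claim that every bad pair satisfies
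\begin{equation}
s\le D,\qquad y(b)\ge x_+,\qquad
\rho\Big(\frac z{\hat x(b)}-\frac1{v(b)}\Big)\le\frac1{v(t)}-\frac1{x(t)} .
\label{eq:claim}
\end{equation}
This claim implies the lemma. Indeed, for fixed $t$ the second inequality shows that the integral of $dy(b)/x(b)$ over bad pairs is at most $(1-x_+)/x_-=\rho$. By the other two inequalities, the first double integral then exceeds the second by at most the single integral over $[0,D]$.

\emph{Step 2: the location of bad pairs.} Fix a bad pair and put $S=e^s$ and $\sigma=Ev(b)>0$. Since $v(b)\le\hat x(b)$ we have $z>1$. Since $\beta\le C_1/C_0$ we also have
\begin{equation}
\sigma(S-1)\ge\sigma(e^s-e^t)>KC_0=E\delta C_0 .
\label{eq:bad}
\end{equation}
Next, $y(s)<x(b)\le x_+=y(-D)$, so $x(s)>x(-D)$. As $x$ increases on $[-D,0]$, there is $\tau_0\in[0,D]$ with $x(\tau_0-D)=x(s)$.

On $[\tau_0-D,s]$ we have $y\le y(s)$. Hence $W(\tau)=e^\tau(x(\tau)-y(s))$ is nonincreasing on $[\tau_0,b]$, and $W(b)=\sigma S$. It follows that
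\begin{equation}
x(\tau)-x(\tau')\ge\sigma S\,(e^{-\tau}-e^{-\tau'}),\qquad \tau_0\le\tau\le\tau'\le b .
\label{eq:W}
\end{equation}
Take $\tau=D$ and $\tau'=b$, and use Eqs.~(\ref{eq:bad}) and (\ref{eq:U}):
\[
x_+-x(b)\ge\sigma(S-1)/E>\delta C_0\ge x_+-x(-D).
\]
Thus $x(b)<x(-D)$ and $y(b)\ge y(-D)=x_+$. This is the second inequality in (\ref{eq:claim}).

Now let $\tau_1=\min(s,\tau_0)$ and $Z=e^{\tau_1}\in[1,E]$. Then
\begin{equation}
\sigma(S-Z)\le Z\,(x_+-x(s))\le C_0(E-Z).
\label{eq:two}
\end{equation}
The left inequality is trivial if $\tau_1=s$, and otherwise follows from Eq.~(\ref{eq:W}) with $\tau=\tau_0$, $\tau'=s$. The right one follows from Eq.~(\ref{eq:U}), because $x(s)=x(\tau_0-D)\ge x(\tau_1-D)$.

Subtracting Eq.~(\ref{eq:two}) from Eq.~(\ref{eq:bad}) gives
\[
\sigma(Z-1)>C_0(\delta^2+Z-1).
\]
Consequently $C_0/\sigma<1$ and $C_0/\sigma<(Z-1)/\delta^2$. The first bound and Eq.~(\ref{eq:two}) give $S\le E$, which is the first inequality in (\ref{eq:claim}). The second bound gives
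\[
(S-Z)(E-Z)\le(E-Z)^2(Z-1)/\delta^2\le Z(Z-1),
\]
that is, $S(E-Z)\le Z\delta$. With Eq.~(\ref{eq:two}) we conclude that
\begin{equation}
x_+-x(s)\le\delta C_0/S .
\label{eq:drop}
\end{equation}

\emph{Step 3: the speed at the earlier time.} Since $t\le s\le D$ and $e^\tau v(\tau)=-V(\tau)$ increases on $[0,D]$, Eq.~(\ref{eq:drop}) yields
\[
v(t)(1-e^{t-s})\le\int_t^sv\,d\tau=x(t)-x(s)\le\delta C_0/S .
\]
Using $\beta\le Ex(D)/C_0$ we obtain $z\le x(D)/(Sv(t))$. We also have $x(t)\ge x(D)$ and $v(b)\le\hat x(b)=x(D)/S$. Hence
\[
\frac1{v(t)}-\frac1{x(t)}\ge\frac{Sz-1}{x(D)},\qquad
\frac z{\hat x(b)}-\frac1{v(b)}\le\frac{S(z-1)}{x(D)} .
\]
It remains to check that $\rho(z-1)\le z-1/S$. For $\rho\le1$ this holds because $z>1$ and $S\ge1$. For $\rho>1$ the hypothesis on $\beta$ gives
\[
\rho(\beta-E^2)\le\delta-(\rho-1)(E^2-\delta)\le\delta .
\]
Moreover $z\le(1-1/S)\beta/K$, while $S\le E$ implies $(1-1/S)E^2/K\le1$. Therefore
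\[
\rho(z-1)\le\Big(1-\frac1S\Big)\frac{\rho(\beta-E^2)}{K}\le1-\frac1S\le z-\frac1S .
\]
This proves the third inequality in (\ref{eq:claim}), and with it the lemma.
\end{proof}

\subsection{The full cycle}

By reflection we may assume $\rho\ge1$. The reflected oscillation has $1/\rho\le1$, so Lemma \ref{lem:key} applies to it with $\beta=\beta_1$ and gives
\[
\beta_1(\beta_2-\gamma_2)\le EK(G_2-Q_2).
\]
From Eq.~(\ref{eq:range}), $Q_2\le1+x_*/(1-x_+)\le1+E/\rho$, so $\gamma_2\le\delta+E^2/\rho$. The lemma therefore applies to the original oscillation with $\beta=\min(\beta_2,\gamma_2)$. Since $\beta_2-\beta=\max(\beta_2-\gamma_2,0)$ and $G_2\ge Q_2$,
\begin{align}
e^T&=\beta_1(\beta_2-\beta)+\beta(\beta_1-\gamma_1)+\beta\gamma_1\nonumber\\
&\le EK(G_1+G_2-Q_1-Q_2)+\gamma_1\gamma_2 .
\label{eq:sum}
\end{align}

To bound $\gamma_1\gamma_2$, note that $Q_1Q_2/(Q_1+Q_2)$ is the minimum over $a$ of $a^2Q_1+(1-a)^2Q_2$. Taking $a=x_*$ gives
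\[
\frac{Q_1Q_2}{Q_1+Q_2}\le1+\int\frac{(\xi-x_*)^2}{\xi(1-\xi)}\,d\nu .
\]
For $x_*/E<\xi\le x_*$ the integrand is less than $x_*\delta^2/[E(1-x_*)]$. By Eq.~(\ref{eq:range}), the levels below $x_*$ thus contribute less than $x_*\delta^2/E$. Symmetrically, those above $x_*$ contribute less than $(1-x_*)\delta^2/E$. The integral is therefore less than $\delta^2/E$. As $E+\delta^2-1=K$,
\[
\gamma_1\gamma_2=1+E\,(EQ_1Q_2-Q_1-Q_2)<1+EK(Q_1+Q_2).
\]
Inserting this in Eq.~(\ref{eq:sum}) gives $e^T<1+EK(G_1+G_2)$, which is Eq.~(\ref{eq:gain}). \qed

\section{Two families of sigmoids}
\label{app:ex}

\subsection{General framework}

We use the classical device of a feedback function which is constant on a half-line, see e.g. \cite{hw}. In both families $F$ is smooth and nonincreasing, $F=1$ on $(-\infty,\theta]$, and $-F'$ is compactly supported and unimodal, with a maximum at some $\xi_0$.

We solve $\dot x=-x+F(x(t-D))$ with $x(0)=\theta$ and $x\le\theta$ on $[-D,0]$. For $t\ge0$ the solution does not depend on the details of this history, and
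\[
x(t)=1-(1-\theta)e^{-t},\qquad 0\le t\le D .
\]
If at some time $T>D$ we again have $x(T)=\theta$ and $x\le\theta$ on $[T-D,T]$, the solution is periodic for $t\ge0$. Its gain $g=-F'(x)$, extended periodically, vanishes on $[-D,0]$. Solutions of Eq.~(\ref{eq:w}) then depend only on $w(0)$, so the period map has rank at most one. Its only possibly nonzero multiplier is the entire function
\[
\mu(\lambda)=e^{-T}w(T),\qquad\text{where } w(0)=1 .
\]
The periodic solution $u=\dot x$ shows that $\mu(1)=1$.

To obtain a sigmoid, replace $F$ by $F_\zeta(x)=F(x)-\zeta\tanh(x-\xi_0)$ with $\zeta>0$ small. A periodic orbit whose multiplier $1$ is algebraically simple persists under $C^1$-small perturbations, and its profile and period vary continuously \cite[Chapter 10]{hvl}. Since $T>D$, the period maps converge in norm as $\zeta\to0$, uniformly for bounded complex $\lambda$. Stability therefore persists on compact sets where $|\mu|<1$.

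On a fixed neighborhood of $\lambda=1$ there is a simple multiplier $\mu_\zeta(\lambda)$, and all other multipliers are small. It is analytic, real for real $\lambda$, and tends to $\mu$ together with its derivative. Time translation gives $\mu_\zeta(1)=1$ exactly. Hence stability to uniform perturbations persists, and if $\mu'(1)\ne0$, so does the behavior on each side of $\lambda=1$.

Finally, set $R=x+c$ and $\Phi(\xi)=c+F_\zeta\big((\xi-I)/J_0-c\big)$, with $c$ large enough that $\Phi>0$. This $\Phi$ is a sigmoid. It thus suffices to study $\mu$.

\subsection{A smoothed step: proof of Theorem \ref{th:sharp}}

Take $\theta<1/2$ close to $1/2$ and $F(1-x)=1-F(x)$, so that $F=0$ on $[1-\theta,\infty)$. The solution reaches $1-\theta$ at time $h=\ln[(1-\theta)/\theta]<D$. On $[D,D+h]$ we have $x\ge x(D)e^{-h}>1-\theta$, because $x(D)e^{-h}\to1-1/(2E)>1/2$ as $\theta\to1/2$. Afterwards $\dot x=-x$, and $x$ returns to $1-\theta$ at a time $T/2>D+h$. By symmetry $x(t+T/2)=1-x(t)$, so $x$ has period $T$.

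In each period the gain is supported on $[0,h]$ and $[T/2,T/2+h]$. Each interval contributes $Q=\int_\theta^{1-\theta}|F'(\xi)|\,d\xi/\xi$ to $\int g\,dt$, and $Q>2$ by Jensen's inequality. The solution $w$ of Eq.~(\ref{eq:w}) is constant on each of these intervals, and one delay later it is multiplied by $1-\lambda EQ$. Since $\mu(1)=1$,
\[
e^T=(EQ-1)^2,\qquad \mu(\lambda)=\Big(\frac{\lambda EQ-1}{EQ-1}\Big)^2 .
\]
Thus $\mu'(1)>0$, and $|\mu|<1$ for $2/(EQ)-1<\lambda<1$. This interval contains $[-(1-e^{-D}),1)$, which proves Theorem \ref{th:sharp}.

As $\theta\to1/2$ we have $Q\to2$ and $(e^T-1)/\int_0^Tg\,dt=E(EQ-2)/2\to E\delta$. This proves the last statement of Theorem \ref{th:gain}. \qed

\subsection{A step with a linear tail: proof of Theorem \ref{th:rev}}

Fix $\eta\in(0,1)$ so small that the equation $pe^{-pD}=\lambda\eta E$ has an analytic solution $p(\lambda)$ on the disc $|\lambda|\le\Lambda+1$, with $p(0)=0$ and $|p|D\le1/2$. On $[0,\Lambda]$ it is real and nonnegative, and
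\begin{equation}
p'=\eta Ee^{pD}/(1-pD)\ge\eta E .
\label{eq:pp}
\end{equation}
Write $p_1=p(1)$.

For small $\varepsilon>0$ let $\theta=\varepsilon-\varepsilon^3$. Choose $F$ as in the general framework, with $\xi_0\in(\theta,\varepsilon)$ and $F(x)=-\eta x$ on $[\varepsilon,1]$. The function $F(x)+\eta x$ is positive at $\theta$, rises, and then falls to zero at $\varepsilon$. Hence $F(x)\ge-\eta x$ on $[\theta,1]$. Below, $C$ denotes constants independent of $\varepsilon$ and of $\lambda$ in the disc.

\emph{The periodic solution.} We have $x<1$ at all times. The solution passes $\varepsilon$ at a time $h=O(\varepsilon^3)$. Since $x(D)\ge1-1/E$, it exceeds $\varepsilon$ on $(h,D+h]$. From then on $\dot x\le-x$ as long as $x(t-D)\ge\varepsilon$. So $x$ returns to $\varepsilon$ at a first time $t_1>D+h$, and $\dot x\le-x$ holds until $t_1+D$.

It follows that $x$ reaches $\theta$ at a time $t_2\le t_1+2\varepsilon^2$, stays below $\theta$ until $t_1+D$, and satisfies $x(t_1+D)\le\varepsilon/E$. Since $\dot x\le1-x$, we have $x\le\varepsilon/E+2\varepsilon^2<\theta$ on $[t_1+D,t_2+D]$. Thereafter $\dot x=1-x$, and $x$ returns to $\theta$ at a time $T>t_2+D$. The solution is thus periodic, with
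\[
\int_0^hg\,dt\le2,\quad g=\eta\ \text{on }[h,t_1],\quad
\int_{t_1}^{t_2}g\,dt\le\frac2\varepsilon,\quad g=0\ \text{on }[t_2,T].
\]
The two integrals are bounded by dividing the height $1+\eta\varepsilon$ of the step by the least speed, which is at least $1-\varepsilon$ and $\theta$ respectively.

\emph{The length of the slow phase.} The function $X=e^{(1+p_1)t}x$ has $\dot X>0$ on $[0,D]$. On $[D,t_1]$ the bound $F(x)\ge-\eta x$ gives $\dot X(t)\ge p_1[X(t)-X(t-D)]$. At a first zero of $\dot X$ the right side would be positive, so $X$ increases on all of $[0,t_1]$. Since $X(D)\ge\delta$,
\begin{equation}
\varepsilon\ge\delta\,e^{-(1+p_1)t_1}.
\label{eq:eps}
\end{equation}
In particular $t_1\to\infty$ as $\varepsilon\to0$.

\emph{The multiplier.} Let $w(0)=1$ and $Y=e^{p(\lambda)t}w$. Then $|Y|\le C$ on $[0,D+h]$, and $\dot Y(t)=p\,[Y(t)-Y(t-D)]$ on $[D+h,t_1+D]$. Following \cite{dss}, we note that $Y(t)-p\int_{t-D}^tY$ is constant on this interval. Since $|p|D\le1/2$, this gives $|Y|\le C$ on $[0,t_1+D]$. Now
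\[
w(T)=w(t_1+D)-\lambda E\int_{t_1}^{t_2}g\,w\,dt ,
\]
so $|w(T)|\le C|e^{-p(\lambda)t_1}|/\varepsilon$. By Eq.~(\ref{eq:eps}) and $T>t_1$,
\[
\mu(\lambda)=B(\lambda)\,e^{-[p(\lambda)-p_1]t_1},
\]
where $B$ is analytic on the disc, $|B|\le C$ and $B(1)=1$. Cauchy's estimate gives $|B'|\le C$ on $[1,\Lambda]$. With Eq.~(\ref{eq:pp}) we obtain
\[
|\mu(\lambda)|\le e^{(C-\eta Et_1)(\lambda-1)}\quad(1\le\lambda\le\Lambda),
\qquad \mu'(1)\le C-\eta Et_1 .
\]
For small $\varepsilon$ we therefore have $|\mu|<1$ on $(1,\Lambda]$ and $\mu'(1)<0$. This proves Theorem \ref{th:rev}. \qed

\end{document}
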